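\documentclass[12pt]{article}
\usepackage[margin=20truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{notation}{Notation}[section]
\newtheorem{example}[notation]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{plain}
\newtheorem{theorem}[notation]{Theorem}
\newtheorem{proposition}[notation]{Proposition}
\newtheorem{lemma}[notation]{Lemma}
\newtheorem{corollary}[notation]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[notation]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SN}[1]{\lVert #1\rVert_{\infty}}
\newcommand{\MN}[1]{\lVert #1\rVert_{\mathrm{TV}}}
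\newcommand{\Phin}{\Phi_{n,\eps}}
\newcommand{\est}{\hat\theta_{n,\eps}}

\title{A pathwise proof of the small noise limit theorems for estimators of Gaussian mean functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the small noise limit theorems of Kobayashi, Nishiwaki, Shimizu and Takaoka for estimators of the mean function of a Gaussian process. We absorb the discretization error into the noise and work along a fixed sample path. One identity for the contrast function then yields consistency, asymptotic normality, local asymptotic normality, convergence of moments, and the bias formula behind their information criterion. Continuous and discrete observations are treated together. The parametrization need only be continuous, and differentiable at the true value, rather than $C^2$ or $C^3$, and the rescaled error converges almost surely.
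\begin{description}
\item[Keywords:] Gaussian process; small noise; M-estimator; asymptotic efficiency; moment convergence.
\item[MSC2020:] 62F12; 60G15.
\end{description}
\end{abstract}

\section{Introduction}

Gaussian processes are a standard model for a signal observed in correlated noise, with the mean function playing the part of the signal. If the mean varies in time and only one path on a bounded interval is recorded, it cannot be recovered by averaging. A natural way to assess an estimator is then to let the noise level tend to zero.

For a parametric signal in white noise this theory is classical; see Ibragimov and Has'minskii \cite{IH}. Tsirel'son \cite{Ts} studied maximum likelihood for an infinite-dimensional Gaussian location parameter. Mishura, Ralchenko and Shklyar \cite{MRS} treated an unknown multiple of a known function, and Shimizu \cite{Sh} recently considered drift estimation from local increments. Kobayashi, Nishiwaki, Shimizu and Takaoka \cite{KNST} developed a small noise theory for nonlinear parametrizations and an arbitrary continuous Gaussian noise. The purpose of this note is to give a simpler proof of their results.

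Their model is $X^\eps=\K\mu_{\theta_0}+\eps Z$ on a compact interval $T$. Here $Z$ is a centered Gaussian process with known covariance operator $\K$, and $\mu_\theta$, $\theta\in\Theta\subset\R^p$, are signed measures on $T$. The estimator $\hat\theta$ maximizes
\[
\ip{\mu_\theta}{X^\eps}-\tfrac12\ip{\mu_\theta}{\K\mu_\theta},
\]
which is $\eps^2$ times the log-likelihood, or a discretization of this expression. Their main result is that $\hat\theta$ is asymptotically normal and efficient: the model is locally asymptotically normal with information matrix $\Sigma$, and
\begin{equation}\label{eq:intro}
\eps^{-1}(\hat\theta-\theta_0)\to\Sigma^{-1}\ip{\nabla_\theta\mu_{\theta_0}}{Z}\sim N(0,\Sigma^{-1})
\end{equation}
in probability \cite[Theorems 3.12, 3.19 and 3.23]{KNST}. They also prove strong consistency (Theorems 3.6, 3.10 and 3.22), convergence in every $L^q$ (Theorem 3.35), and a bias formula for model selection (Theorem 3.36). Their proof of \eqref{eq:intro} expands the score, and uses ten lemmas to control a random Hessian, its inverse, some exceptional events and the discretization. For the moments they add an energy estimate and Morrey's inequality, which requires three derivatives and a smooth boundary.

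We prove all of these theorems without differentiating the contrast function. The idea is to write the increment of the discrete contrast from $\theta_0$ exactly as
\[
\eps\ip{\nu}{Y}-\tfrac12\ip{\nu}{\K^n\nu},\qquad \nu=\mu_\theta-\mu_{\theta_0},
\]
where $\K^n$ is the discretized covariance and $Y$ is a single function that does not depend on $\theta$ and tends uniformly to $Z$. Comparing $\hat\theta$ with $\theta_0$ gives $|\hat\theta-\theta_0|\le C\eps\SN{Y}$ with a nonrandom constant $C$. Comparing $\hat\theta$ with one more point gives \eqref{eq:intro} for every path. The moments and the bias follow by dominated convergence.

The ingredients have clear precedents. Finding a rate and then comparing with the maximum point of the limiting quadratic is the method of Pollard \cite[Chapter VII]{Po84} and van der Vaart \cite[Theorem 5.23]{vdV}. That one derivative at the true value can suffice is familiar from minimum distance estimation \cite{Po80,Mi}. Deterministic bounds for M-estimators with twice differentiable contrasts are developed by Kuchibhotla \cite{Ku}. Our Lemma~\ref{lem:bound} is an instance of the stability of optimizers under quadratic growth \cite[Section 4.4]{BS}; quadratic growth and the comparison with $\theta_0$ also occur in the moment estimates of \cite[Propositions 3.32 and 3.33]{KNST}. What we add is the reduction to $Y$. General M-estimation theory obtains the rate and the local expansion from consistency and maximal inequalities \cite{vdV}, and the moments from large deviation estimates \cite{IH,Yo}. After the reduction, all these steps are replaced by the inequality $|\ip{\nu}{Y}|\le\MN{\nu}\SN{Y}$. No result of the works just mentioned is used in our proofs.

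Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the theorems and their proofs, the main one being Theorem~\ref{thm:main}. Section~\ref{sec:ex} examines the assumptions in three examples. The appendix proves two classical facts, for completeness.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and Definitions}

\begin{notation}
Throughout, $T$ is a compact interval, and $M(T)=C(T)^*$ is the space of finite signed Borel measures on $T$ with the total variation norm $\MN{\cdot}$. The supremum norm is $\SN{\cdot}$. For a bounded Borel function $x$ we put $\ip{\mu}{x}\coloneqq\int_T x\,d\mu$, so that $|\ip{\mu}{x}|\le\MN{\mu}\SN{x}$.
\end{notation}

\begin{notation}[Discretization]
For each $n\in\mathbb N$ take a partition $t_0<\dots<t_n$ of $T$, with mesh tending to $0$ as $n\to\infty$. Let $\pi_n(t)$ be the smallest of $t_1,\dots,t_n$ that is not less than $t$, and let $\pi_\infty$ be the identity. Note that $\pi_n\circ\pi_n=\pi_n$. We write $x^n\coloneqq x\circ\pi_n$. Then $\SN{x^n}\le\SN{x}$, and $x^n\to x$ uniformly if $x\in C(T)$.
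\end{notation}

All limits are taken along nonrandom pairs $(n,\eps)$ with $n\to\infty$ and $\eps\to0$. The value $n=\infty$ is allowed and represents continuous observation.

\subsection{Notations for the Gaussian Noise}

Let $Z$ be a centered Gaussian vector in $C(T)$. The variable $\SN{Z}$ has moments of all orders (Proposition~\ref{prop:fernique}), and $K(s,t)\coloneqq\E[Z_sZ_t]$ is continuous. Put $K^n(s,t)\coloneqq K(\pi_ns,\pi_nt)$ and
\[
\K^n\nu\coloneqq\int_TK^n(\cdot,t)\,\nu(dt),\qquad
Q_n(\nu)\coloneqq\ip{\nu}{\K^n\nu}=\E[\ip{\nu}{Z^n}^2],\qquad
\rho_n\coloneqq\SN{K^n-K}.
\]
For $n=\infty$ we write $\K$ and $Q$. Thus $Q(\nu)$ is the squared norm of $\K\nu$ in the Cameron--Martin space $H$ of $Z$. Uniform continuity of $K$ gives $\rho_n\to0$, and
\begin{equation}\label{eq:elem}
\SN{(\K^n-\K)\nu}\le\rho_n\MN{\nu},\qquad
|Q_n(\nu)-Q(\nu)|\le\rho_n\MN{\nu}^2,\qquad
\SN{\K\nu}^2\le\SN{K}\,Q(\nu).
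\end{equation}
The last bound is the Cauchy--Schwarz inequality applied to $\K\nu(t)=\E[Z_t\ip{\nu}{Z}]$.

\section{Pathwise asymptotics of the M-estimators}\label{sec:main}

Let $P_h^\eps$ be the law of $h+\eps Z$. For $\lambda,v\in M(T)$ we have
\[
\E\bigl[e^{\ip{\lambda}{Z}}e^{\ip{v}{Z}-Q(v)/2}\bigr]=e^{\ip{\lambda}{\K v}+Q(\lambda)/2},
\]
so the density $e^{\ip{v}{Z}-Q(v)/2}$ shifts $Z$ by $\K v$. Taking $v=\nu/\eps$ gives the Cameron--Martin formula
\begin{equation}\label{eq:CM}
\log\frac{dP^\eps_{h+\K\nu}}{dP^\eps_h}(x)=\frac1{\eps^2}\Bigl\{\ip{\nu}{x-h}-\frac12Q(\nu)\Bigr\}.
\end{equation}

Fix a family $(\mu_\theta)_{\theta\in\Theta}$ in $M(T)$ and a true value $\theta_0\in\Theta\subset\R^p$. Write
\[
\mu_0\coloneqq\mu_{\theta_0},\qquad \nu_\theta\coloneqq\mu_\theta-\mu_0,\qquad
h_0\coloneqq\K\mu_0,\qquad X^\eps\coloneqq h_0+\eps Z.
\]
We use three assumptions.

\begin{assumption}\label{A}
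The set $\Theta$ is compact, $\theta\mapsto\mu_\theta$ is continuous, and $\K\mu_\theta\ne h_0$ for $\theta\ne\theta_0$.
\end{assumption}

\begin{assumption}\label{B}
The point $\theta_0$ is interior to $\Theta$, and $\theta\mapsto\mu_\theta$ has a Fr\'echet derivative at $\theta_0$, denoted by $Du\coloneqq\sum_iu_i\,\partial_i\mu_{\theta_0}$. The matrix $\Sigma\coloneqq(\ip{\partial_i\mu_{\theta_0}}{\K\partial_j\mu_{\theta_0}})_{i,j}$ is invertible.
\end{assumption}

\begin{assumption}\label{C}
$\rho_n/\eps\to0$.
\end{assumption}

Assumption~\ref{A} consists of Assumptions 1--3 of \cite{KNST}, with the evident misprint ``$\theta\ne\theta_0$'' in their Assumption 2 read as ``$\theta=\theta_0$''. Assumption~\ref{B} is weaker than their Assumptions 4--6, which include convexity of $\Theta$ and $C^2$ smoothness. Assumption~\ref{C} is their Assumption 7. It is automatic for $n=\infty$, and it holds if $K$ is Lipschitz, the mesh is $O(1/n)$ and $n\eps\to\infty$. Their Assumptions 8 and 9 (smooth boundary, $C^3$ smoothness) are not needed.

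\subsection{Construction of Estimators and Consistency}

The contrast function of \cite{KNST} and the resulting estimators are
\begin{gather*}
\Phin(\theta)\coloneqq\ip{\mu_\theta}{(X^\eps)^n}-\tfrac12Q_n(\mu_\theta),\\
\est\in\operatorname*{arg\,max}_{\theta\in\Theta}\Phin(\theta),\qquad
\hat\mu_{n,\eps}\coloneqq\mu_{\est},\qquad
\hat h_{n,\eps}\coloneqq\K\hat\mu_{n,\eps}.
\end{gather*}
For $n<\infty$ they depend only on $X^\eps_{t_1},\dots,X^\eps_{t_n}$. For $n=\infty$ they are the maximum likelihood estimators, by \eqref{eq:CM}. Under Assumption~\ref{A} the maximum is attained. The pathwise statements below hold for any choice of maximum point; in statements about laws and moments the choice is understood to be measurable.

Define the \emph{effective noise}
\[
Y=Y_{n,\eps}\coloneqq\eps^{-1}\bigl\{(X^\eps)^n-\K^n\mu_0\bigr\}.
\]
Since $\pi_n\circ\pi_n=\pi_n$, we have $Y=Z^n+\eps^{-1}\bigl((\K-\K^n)\mu_0\bigr)^n$. Hence, by \eqref{eq:elem},
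\begin{equation}\label{eq:Y}
\SN{Y-Z^n}\le\eps^{-1}\rho_n\MN{\mu_0}.
\end{equation}
Expanding $Q_n(\mu_0+\nu_\theta)$ gives the identity on which all the proofs rest:
\begin{equation}\label{eq:id}
\Phin(\theta)-\Phin(\theta_0)=\eps\ip{\nu_\theta}{Y}-\tfrac12Q_n(\nu_\theta).
\end{equation}
The left-hand side is nonnegative at $\est$. Therefore $\hat\nu\coloneqq\hat\mu_{n,\eps}-\mu_0$ satisfies
\begin{equation}\label{eq:basic}
Q(\hat\nu)\le2\eps\SN{Y}\MN{\hat\nu}+\rho_n\MN{\hat\nu}^2.
\end{equation}

\begin{theorem}[Consistency]\label{thm:cons}
Under Assumption~\ref{A}, for every path of $Z$,
\[
\est\to\theta_0,\qquad \hat\mu_{n,\eps}\to\mu_0\ \text{ in }M(T),\qquad
\hat h_{n,\eps}\to h_0\ \text{ in }C(T)\text{ and in }H.
\]
\end{theorem}

\begin{proof}
The norm $\MN{\hat\nu}$ is bounded, and $\eps\SN{Y}\to0$ by \eqref{eq:Y}. So \eqref{eq:basic} gives $Q(\hat\nu)\to0$, which together with \eqref{eq:elem} proves the last assertion. The function $\theta\mapsto Q(\nu_\theta)$ is continuous on the compact set $\Theta$, and by \eqref{eq:elem} and Assumption~\ref{A} it vanishes only at $\theta_0$. Hence $\est\to\theta_0$, and $\hat\mu_{n,\eps}\to\mu_0$ by continuity.
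\end{proof}

\begin{remark}[Quotient estimator]
In \cite[Theorem 3.6]{KNST}, $n=\infty$ and the maximum is taken over a compact set $\widetilde\Theta\subset M(T)/\ker\K$ containing $[\mu_0]$. The same proof applies. Indeed, for each $\lambda\in\ker\K$ the open set $\{x:\ip{\lambda}{x}\ne0\}$ is null for the law of $Z$. Since $C(T)$ is separable, countably many of these sets cover their union. Thus, almost surely, $\ip{\lambda}{Z}=0$ for all $\lambda\in\ker\K$. On this event, minimizing over representatives gives
\[
|\ip{\nu}{Z}|\le\SN{Z}\lVert[\nu]\rVert,\qquad
|\ip{\nu}{\K\nu'}|\le\SN{K}\lVert[\nu]\rVert\,\lVert[\nu']\rVert
\]
for the quotient norm. So the contrast and $Q$ are well defined and continuous on the quotient, $Q$ vanishes only at $[0]$, and \eqref{eq:basic} holds with the quotient norm. As above, $[\hat\mu]\to[\mu_0]$, and $\K\hat\mu\to h_0$ in $C(T)$ and in $H$.
\end{remark}

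\subsection{Asymptotic Normality and Moment Convergence}

The centered Gaussian vector $\ip{\nabla_\theta\mu_{\theta_0}}{Z}\coloneqq(\ip{\partial_i\mu_{\theta_0}}{Z})_{i}$ has covariance matrix $\Sigma$. Under Assumption~\ref{B}, therefore, $\Sigma$ is positive definite and
\[
\xi\coloneqq\Sigma^{-1}\ip{\nabla_\theta\mu_{\theta_0}}{Z}\sim N(0,\Sigma^{-1}).
\]

\begin{theorem}[Asymptotic normality and moment convergence]\label{thm:main}
Under Assumptions~\ref{A}--\ref{C},
\[
\hat u\coloneqq\eps^{-1}(\est-\theta_0)\to\xi\ \text{ in }\R^p,\qquad
\hat v\coloneqq\eps^{-1}(\hat\mu_{n,\eps}-\mu_0)\to D\xi\ \text{ in }M(T).
\]
Both limits hold for every path of $Z$, and in $L^q(\Prob)$ for every $q\in[1,\infty)$.
\end{theorem}

The proof needs one lemma.

\begin{lemma}\label{lem:bound}
Under Assumptions~\ref{A} and \ref{B}, there are finite nonrandom constants $C$ and $n_0$ such that
\[
|\hat u|+\MN{\hat v}\le C\SN{Y}\qquad\text{for all }\eps>0\text{ and }n_0\le n\le\infty.
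\]
\end{lemma}

\begin{proof}
There are constants $L,c>0$ such that
\[
\MN{\nu_\theta}\le L|\theta-\theta_0|,\qquad Q(\nu_\theta)\ge c|\theta-\theta_0|^2\qquad(\theta\in\Theta).
\]
In a small open ball around $\theta_0$ this follows from $\nu_\theta=D(\theta-\theta_0)+o(|\theta-\theta_0|)$ and $Q(Du)=u^\tp\Sigma u$. The rest of $\Theta$ is compact, and there $\MN{\nu_\theta}$, $Q(\nu_\theta)$ and $|\theta-\theta_0|$ are continuous and positive, so it suffices to adjust the constants. Dividing \eqref{eq:basic} by $\eps^2$ now gives
\[
c|\hat u|^2\le2L\SN{Y}|\hat u|+\rho_nL^2|\hat u|^2.
\]
As soon as $\rho_nL^2\le c/2$, we obtain $|\hat u|\le(4L/c)\SN{Y}$. Finally, $\MN{\hat v}\le L|\hat u|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a path of $Z$. By \eqref{eq:Y} and Assumption~\ref{C}, $Y\to Z$ uniformly. By Assumption~\ref{B}, on any bounded set of $u\in\R^p$ the measure $v_\eps(u)\coloneqq\eps^{-1}\nu_{\theta_0+\eps u}$ is defined for small $\eps$ and tends to $Du$ uniformly in $u$. Thus \eqref{eq:id} and \eqref{eq:elem} give
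\begin{equation}\label{eq:local}
\begin{aligned}
\Lambda_{n,\eps}(u)&\coloneqq\eps^{-2}\bigl\{\Phin(\theta_0+\eps u)-\Phin(\theta_0)\bigr\}\\
&=\ip{v_\eps(u)}{Y}-\tfrac12Q_n(v_\eps(u))
=u^\tp\Sigma\xi-\tfrac12u^\tp\Sigma u+o(1),
\end{aligned}
\end{equation}
uniformly on bounded sets. The point $\hat u$ maximizes $\Lambda_{n,\eps}$, and it stays bounded by Lemma~\ref{lem:bound}. Hence, eventually,
\[
0\le\Lambda_{n,\eps}(\hat u)-\Lambda_{n,\eps}(\xi)=-\tfrac12(\hat u-\xi)^\tp\Sigma(\hat u-\xi)+o(1).
\]
It follows that $\hat u\to\xi$, and then $\hat v=v_\eps(\hat u)\to D\xi$.

By \eqref{eq:Y}, Assumption~\ref{C} and Lemma~\ref{lem:bound}, from some nonrandom stage on we have
\begin{equation}\label{eq:dom}
\SN{Y}\le1+\SN{Z},\qquad |\hat u|+\MN{\hat v}\le C(1+\SN{Z}).
\end{equation}
Since $\SN{Z}\in L^q(\Prob)$, dominated convergence gives both limits in $L^q(\Prob)$.
\end{proof}

\subsection{Local Asymptotic Normality and Asymptotic Efficiency}

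Write $P^\eps_\theta$ for $P^\eps_{\K\mu_\theta}$, and put
\[
\Delta\coloneqq\Sigma^{-1/2}\ip{\nabla_\theta\mu_{\theta_0}}{\eps^{-1}(X^\eps-h_0)}=\Sigma^{1/2}\xi\sim N(0,I_p).
\]

\begin{theorem}[Local asymptotic normality]\label{thm:LAN}
Under Assumptions~\ref{A} and \ref{B}, for every path of $Z$ and uniformly for $u$ in bounded sets,
\[
\log\frac{dP^\eps_{\theta_0+\eps\Sigma^{-1/2}u}}{dP^\eps_{\theta_0}}(X^\eps)=u^\tp\Delta-\frac12|u|^2+o(1).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:CM} and \eqref{eq:id}, the left-hand side is $\Lambda_{\infty,\eps}(\Sigma^{-1/2}u)$. Apply \eqref{eq:local}.
\end{proof}

An estimator $\tilde\theta_\eps$ is \emph{regular} at $\theta_0$, with limit law $\mathcal L$, if for every $a\in\R^p$ the law of $\eps^{-1}(\tilde\theta_\eps-\theta_0)-a$ under $P^\eps_{\theta_0+\eps a}$ converges weakly to $\mathcal L$. By the convolution theorem (Proposition~\ref{prop:hajek}), $\mathcal L$ then has $N(0,\Sigma^{-1})$ as a convolution factor. In this sense $N(0,\Sigma^{-1})$ is the best possible limit law.

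\begin{corollary}[Asymptotic efficiency]
Under Assumptions~\ref{A}--\ref{C}, the estimator $\est$ is regular at $\theta_0$ with limit law $N(0,\Sigma^{-1})$.
\end{corollary}

\begin{proof}
The process $X^\eps+\eps\K v_\eps(a)$ has law $P^\eps_{\theta_0+\eps a}$. With this process as data, \eqref{eq:id} holds with $Y$ replaced by $Y+(\K v_\eps(a))^n$, which tends uniformly to $Z+\K Da$. The pathwise part of the proof of Theorem~\ref{thm:main} used no property of $Y$ other than \eqref{eq:id} and uniform convergence. It now gives $\hat u\to\Sigma^{-1}\ip{\nabla_\theta\mu_{\theta_0}}{Z+\K Da}=\xi+a$.
\end{proof}

\subsection{Model Selection}

Let $\Phi(\theta)\coloneqq\ip{\mu_\theta}{h_0}-\frac12Q(\mu_\theta)$ be the limiting contrast. The criterion $-2\Phin(\est)+2p\eps^2$ of \cite{KNST} is justified by the last assertion of the following theorem.

\begin{theorem}[Bias of the contrast]\label{thm:bias}
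Under Assumptions~\ref{A}--\ref{C},
\[
\E\bigl[\Phin(\est)-\Phi(\est)\bigr]=p\eps^2-\tfrac12b_n+o(\eps^2),\qquad
b_n\coloneqq\E[\ip{\mu_0}{Z^n-Z}^2].
\]
The bias is therefore $p\eps^2+o(\eps^2)$ if and only if $b_n=o(\eps^2)$. This is the case whenever $\rho_n=o(\eps^2)$.
\end{theorem}

\begin{proof}
Subtracting $\Phi(\theta)-\Phi(\theta_0)=-\frac12Q(\nu_\theta)$ from \eqref{eq:id}, we get
\[
\Phin(\est)-\Phi(\est)=\Phin(\theta_0)-\Phi(\theta_0)
+\eps^2\bigl\{\ip{\hat v}{Y}+\tfrac12Q(\hat v)-\tfrac12Q_n(\hat v)\bigr\}.
\]
By Theorem~\ref{thm:main} and \eqref{eq:elem}, the expression in braces tends to $\ip{D\xi}{Z}=\xi^\tp\Sigma\xi$. By \eqref{eq:dom}, it is dominated by a multiple of $(1+\SN{Z})^2$. So its mean tends to $\E[\xi^\tp\Sigma\xi]=p$. Next, expanding the square in $b_n$ shows that
\[
\E[\Phin(\theta_0)]-\Phi(\theta_0)=\ip{\mu_0}{h_0^n}-\tfrac12Q_n(\mu_0)-\tfrac12Q(\mu_0)=-\tfrac12b_n.
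\]
This proves the formula. Finally, the covariance function of $Z^n-Z$ is
\[
K(\pi_ns,\pi_nt)-K(\pi_ns,t)-K(s,\pi_nt)+K(s,t).
\]
Each of the last three values of $K$ is within $\rho_n$ of the first, so $b_n\le3\rho_n\MN{\mu_0}^2$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section $Z$ is the Wiener process on $[0,1]$, $t_i=i/n$, $\Theta=[0,1]$ and $0<\theta_0<1$. Then $\rho_n=1/n$, and Assumption~\ref{C} reads $n\eps\to\infty$.

\begin{example}[A model that is not $C^2$]
Let $\mu_\theta(dt)=|t-\theta|\,dt$. This family is differentiable in $M(T)$, with derivative $\operatorname{sgn}(\theta-t)\,dt$. Since $(\K(f\,dt))''=-f$ almost everywhere, Assumptions~\ref{A} and \ref{B} hold, and the results above apply. There is no second derivative in $M(T)$, because the relevant difference quotients are absolutely continuous and converge weakly to $2\delta_\theta$.
\end{example}

\begin{example}[Constant density]
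Let $\mu_\theta(dt)=\theta\,dt$. Direct summation gives
\[
Q_n(dt)=\frac{(n+1)(2n+1)}{6n^2},\qquad \ip{dt}{h_0^n}=\theta_0\frac{(n+1)(4n-1)}{12n^2}.
\]
For every path, the maximum is eventually attained in the interior of $\Theta$, and then
\[
\hat u=\frac{\ip{dt}{Z^n}}{Q_n(dt)}-\frac{3\theta_0}{(4n+2)\eps}.
\]
The first term tends to $\xi$, so Assumption~\ref{C} is necessary for Theorem~\ref{thm:main} in this model. Moreover $b_n=\theta_0^2/(3n^2)$. The bias is thus $\eps^2+o(\eps^2)$ as soon as $n\eps\to\infty$, whereas \cite[Theorem 3.36]{KNST} asks for $n\eps^2\to\infty$.
\end{example}

\begin{example}[Dirac measure]
Let $\mu_\theta=\theta\delta_{1/2}$, and let $n$ be odd with $n\eps\to\infty$. Then $b_n=\theta_0^2/(2n)$, and the bias is $\eps^2+o(\eps^2)$ exactly when $n\eps^2\to\infty$. So the stronger sampling condition cannot be dropped in general.
\end{example}

\appendix
\section*{Appendix}

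\section{Fundamental Tools}

Neither of the following results is new. The first proof is Fernique's rotation argument \cite{Fe}. The second result is due to H\'ajek \cite{Ha}, and we follow Bickel's proof; see \cite{Ro}. It serves only to explain why the limit law $N(0,\Sigma^{-1})$ is called efficient.

\begin{proposition}\label{prop:fernique}
$\E[\SN{Z}^q]<\infty$ for every $q\in[1,\infty)$.
\end{proposition}

\begin{proof}
Let $G(r)\coloneqq\Prob(\SN{Z}>r)$, and let $Z'$ be an independent copy of $Z$. The vectors $(Z\pm Z')/\sqrt2$ are again independent copies of $Z$. Both have norm greater than $r$ if $\SN{Z}>2r$ and $\SN{Z'}\le r/2$. Hence $G(2r)\{1-G(r/2)\}\le G(r)^2$. Since $G(r)\to0$, it follows that $G(2r)\le2^{-q-1}G(r)$ for all large $r$. Thus $\sum_{k\ge0}2^{kq}G(2^k)<\infty$, which proves the claim.
\end{proof}

\begin{proposition}[Convolution theorem]\label{prop:hajek}
Under Assumptions~\ref{A} and \ref{B}, the limit law of an estimator that is regular at $\theta_0$ is the convolution of $N(0,\Sigma^{-1})$ with a probability measure.
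\end{proposition}

\begin{proof}
Put $S_\eps\coloneqq\eps^{-1}(\tilde\theta_\eps(X^\eps)-\theta_0)$. By tightness, $(S_\eps,\xi)$ converges in law to some $(S,\xi')$ along a subsequence. By \eqref{eq:local}, the likelihood ratio $e^{\Lambda_{\infty,\eps}(a)}$ tends to $e^{a^\tp\Sigma\xi-a^\tp\Sigma a/2}$. All these variables have mean one, so the convergence also holds in $L^1$ by Scheff\'e's lemma. Regularity now gives, for $a,w\in\R^p$,
\[
\E[e^{iw^\tp S}]=\lim\E\bigl[e^{iw^\tp(S_\eps-a)+\Lambda_{\infty,\eps}(a)}\bigr]
=\E\bigl[e^{iw^\tp(S-a)+a^\tp\Sigma\xi'-a^\tp\Sigma a/2}\bigr].
\]
The right-hand side is an entire function of $a$ that is constant on $\R^p$, hence on $\mathbb C^p$. At $a=-i\Sigma^{-1}w$ we obtain
\[
\E[e^{iw^\tp S}]=e^{-w^\tp\Sigma^{-1}w/2}\,\E[e^{iw^\tp(S-\xi')}].\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer (2000).

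\bibitem{Fe} X. Fernique, ``Int\'egrabilit\'e des vecteurs gaussiens'', C. R. Acad. Sci. Paris S\'er. A \textbf{270}, 1698--1699 (1970).

\bibitem{Ha} J. H\'ajek, ``A characterization of limiting distributions of regular estimates'', Z. Wahrsch. Verw. Gebiete \textbf{14}, 323--330 (1970).

\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}, Springer (1981).

\bibitem{KNST} M. Kobayashi, Y. Nishiwaki, Y. Shimizu and N. Takaoka, ``Maximum likelihood estimation of mean functions for Gaussian processes under small noise asymptotics'', arXiv:2507.05628 (2025).

\bibitem{Ku} A. K. Kuchibhotla, ``Deterministic inequalities for smooth M-estimators'', arXiv:1809.05172 (2018).

\bibitem{Mi} P. W. Millar, ``A general approach to the optimality of minimum distance estimators'', Trans. Amer. Math. Soc. \textbf{286}, 377--418 (1984).

\bibitem{MRS} Y. Mishura, K. Ralchenko and S. Shklyar, ``Maximum likelihood estimation for Gaussian process with nonlinear drift'', Nonlinear Anal. Model. Control \textbf{23}, 120--140 (2018).

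\bibitem{Po80} D. Pollard, ``The minimum distance method of testing'', Metrika \textbf{27}, 43--70 (1980).

\bibitem{Po84} D. Pollard, \emph{Convergence of Stochastic Processes}, Springer (1984).

\bibitem{Ro} G. G. Roussas, \emph{Contiguity of Probability Measures}, Cambridge University Press (1972).

\bibitem{Sh} Y. Shimizu, ``Local increment inference for time-inhomogeneous drift in Gaussian processes'', arXiv:2606.05681 (2026).

\bibitem{Ts} B. S. Tsirel'son, ``A geometrical approach to maximum likelihood estimation for infinite-dimensional Gaussian location. I'', Theory Probab. Appl. \textbf{27}, 411--418 (1983).

\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press (1998).

\bibitem{Yo} N. Yoshida, ``Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations'', Ann. Inst. Statist. Math. \textbf{63}, 431--479 (2011).

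\end{thebibliography}

\end{document}
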